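\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title{Row-sparse ah-symmetric reflexive generalized inverses\\
for every row norm: the loss is governed by type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a rank-$r$ matrix $A$ and a row norm $\mu$, how much does the minimum of
$\sum_j\mu(H_{j\cdot})$ over ah-symmetric reflexive generalized inverses $H$
increase when only $k$ rows may be nonzero? Fampa and Lee bounded this
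\emph{loss} by $O(\sqrt r)$ for $k\ge2r$ and all $\mu$. We determine its
worst-case order for each $\mu$. For $(1+\delta)r\le k\le r^{2-\delta}$ it is
$1+T_\mu(r)\sqrt{r/k}$, up to constants depending only on $\mu$ and $\delta$,
where $T_\mu(r)$ is the largest type-2 constant of an $r$-dimensional
subspace. In particular, $O(r)$ rows give bounded loss if and only if $\mu$
has type 2. For the $\ell_p$ row norm, $1<p<\infty$, the number of rows needed
for loss $1+\epsilon$ has exact order
$\min\{r^2,(r/\epsilon)^{2/\min\{p,2\}}\}$. For the $1$-norm, the loss has
order $r/\sqrt k$ in the range above. The upper bounds come from randomized
algorithms that use a volume local maximizer to correct sampling error. The
lower bounds hold for every choice of $k$ rows, however it is computed.
\end{abstract}

\noindent\textbf{Keywords.} Generalized inverse, row sparsity, type and
cotype, local search, approximation algorithm, least squares.

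\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have rank $r\ge2$. A matrix $H\in\R^{n\times m}$ is an
\emph{ah-symmetric reflexive generalized inverse} of $A$ when it obeys three
of the four equations of Penrose \cite{Penrose}:
\[
  \text{(P1)}\ AHA=A,\qquad \text{(P2)}\ HAH=H,\qquad
  \text{(P3)}\ (AH)^\top=AH .
\]
Such an $H$ has rank $r$ and sends each $b$ to a least-squares solution of
$Ax=b$. Dropping the fourth equation leaves room to make most rows of $H$
vanish, so that all these solutions use the same few variables. The aim of
\cite{XFLP,PFLX24,PFLX25,FL26} is to achieve this without making $H$ large.

As in \cite{FL26}, we measure size by $\sum_j\mu(H_{j\cdot})$ for a
\emph{row norm} $\mu$. The choices $\mu=\ell_1$ and $\mu=\ell_2$ give the
$1$-norm and the $2{,}1$-norm. So that $m$ can vary, $\mu$ is a norm on the
finitely supported real sequences. The \emph{loss} of an index set $K$ is the
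minimum size of an $H$ whose nonzero rows lie in $K$, divided by the
unrestricted minimum. Let $L_\mu(r,k)$ be the supremum, over all $A$ of rank
$r$, of the smallest loss of a set with at most $k$ indices. No algorithm can
guarantee a smaller loss than this. Three kinds of upper bound are available.
\begin{itemize}
\item \emph{Volume local search.} Fampa and Lee \cite{FL26} proved
  $L_\mu(r,k)\le\sqrt{kr/(k-r+1)}$ for every $\mu$, extending the factor $r$
  at $k=r$ from \cite{XFLP,PFLX25}. This bound never falls below $\sqrt r$.
  Their lower bounds concern either a certificate that overestimates the
  loss, or a norm constructed after $K$ has been chosen.
\item \emph{A-optimal design.} For $\mu=\ell_2$, the squared minimum is the
  value of a continuous A-optimal design problem, a relation that goes back
  to Elfving \cite{Elfving}. The rounding theorem of Nikolov, Singh, and
  Tantipongpipat \cite{NST} therefore implies
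  $L_{\ell_2}(r,k)\le\sqrt{k/(k-r+1)}$. Transferring this to another norm costs
  a Banach--Mazur distance, which for $\ell_p$ can be $r^{|1/p-1/2|}$.
\item \emph{Carath\'eodory's theorem.} There is no loss once $k\ge r^2$;
  see \cite{PTJ,SPLN} for versions of this fact.
\end{itemize}
For every $\ell_p$ with $p\ne2$, these guarantees remain a power of $r$ until
$k$ reaches $r^2$. They do not tell us which norms admit sparse solutions of
nearly minimum size, or how many rows the other norms require.

\medskip\noindent\textbf{Contribution.} Both questions are answered by one
invariant. The \emph{type-2 constant} $T(E)$ of a normed space $E$ is the
least $T$ such that
\[
  \Ex\Big\|\sum_j\xi_jx_j\Big\|^2\le T^2\sum_j\norm{x_j}^2
\]
for all finite families $x_j\in E$, where the $\xi_j$ are independent uniform
signs. Let $T_\mu(r)$ be the supremum of $T(E)$ over $r$-dimensional subspaces
normed by $\mu$. Then $1\le T_\mu(r)\le\sqrt r$, and $\mu$ \emph{has type 2} if
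$T_\mu$ is bounded.
\begin{enumerate}
\item A \emph{characterization} (Theorem~\ref{thm:main}): for every $\mu$ and
  every $\delta\in(0,1)$,
  \[
    L_\mu(r,k)=\Theta_{\mu,\delta}\Big(1+T_\mu(r)\sqrt{r/k}\Big),
    \qquad (1+\delta)r\le k\le r^{2-\delta}.
  \]
  Hence $O(r)$ rows give bounded loss exactly for the norms of type 2
  (Corollary~\ref{cor:type}). For a given finite-dimensional norm and all
  $k\ge2r$, our bounds agree up to a factor $O(\log r)$.
\item A \emph{guarantee} (Theorems~\ref{thm:sample} and~\ref{thm:pair}): any
  $H$ can be sparsified to $k\ge2r$ rows, with polynomially many operations,
  while its size grows in expectation by a factor at most
  $1+12T_\mu(r)\sqrt{r/k}$. A second algorithm does better for smooth norms.
\item A \emph{limitation} (Theorem~\ref{thm:lower}): every $r$-dimensional
  space $E$ is the range of matrices on which \emph{all} $k$-subsets have loss
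  $\Omega(Q(E)\sqrt{r/k})$. Here $Q(E)$ is the Gaussian cotype-2 constant of
  the dual space.
\item The \emph{$\ell_p$ norms} (Corollary~\ref{cor:lp}): for $1<p<\infty$, loss
  $1+\epsilon$ requires
  $\Theta_p(\min\{r^2,(r/\epsilon)^{2/\min\{p,2\}}\})$ rows. Thus $O_p(r/\epsilon)$
  rows suffice for every finite $p\ge2$. For the $1$-norm, even loss $2$
  requires $\Omega(r^2/\log r)$ rows (Corollary~\ref{cor:rows}).
\end{enumerate}
We also settle two questions from \cite[Sections~4.5 and~6]{FL26}. A single
row norm, namely $\ell_1$, forces loss of order $\sqrt r$ on every support of
size $O(r)$ (Proposition~\ref{prop:one}). The $2{,}1$-norm loss of a volume
maximizer with $k\ge2r$ can also have order $\sqrt r$
(Proposition~\ref{prop:cert}).

\medskip\noindent\textbf{What is inherited and what is new.} The
parametrization in Lemma~\ref{lem:param} comes from \cite{PFLX24,FL26}, and
the local-search bound in Lemma~\ref{lem:lev} from \cite{MSTX,BMV,FL26}.
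Sampling under a type hypothesis is Maurey's method \cite{Maurey}, which
satisfies linear equations only approximately. Repeated random deletion is
familiar from \cite{Talagrand}, and random polytopes with a union bound from
\cite{Gluskin}. The low-coherence vectors in Proposition~\ref{prop:one} are
DeVore's \cite{DeVore}; low coherence is used to bound the certificate in
\cite{BMV,FL26}. We rely on several theorems about Gaussian measures and normed
spaces, stated where they are needed. The upper bound for $\ell_2$ is not new,
as explained above.

To our knowledge, the characterization, the upper bounds in terms of type,
and the lower bounds valid for all supports are new. Two ideas drive them.
First, we use a volume local maximizer only to carry the error of an unbiased
sample. The error that reaches any one row is a sum of independent centered
vectors, which is what type 2 controls. Second, we construct dual solutions
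for all $k$-subsets at once by taking the dual solution of a \emph{nearby}
Gaussian matrix. The Gaussian correlation inequality shows that a suitable
nearby matrix exists.

\medskip\noindent\textbf{Notation.} We put $N:=\{1,\ldots,n\}$. The columns of
$R\in\R^{r\times n}$ are $r_j$, and the rows of $X\in\R^{n\times r}$ are
$x_j^\top$. For $K\subseteq N$, $R_K$ and $X_K$ consist of the columns and the
rows indexed by $K$, respectively. A space $E$ is $\R^r$ with a norm
$\norm{\cdot}$, its dual norm is $\norm{\cdot}_*$, and
$\norm{X}_{E,1}:=\sum_j\norm{x_j}$. Matrices carry the trace inner product and
the Frobenius norm $\norm{\cdot}_F$. The Banach--Mazur distance is
$d_{\rm BM}$. Positive constants $c,C$ are absolute unless subscripted, and may
change between occurrences.

\section{Reduction and the worst-case loss}\label{sec:red}

Write $A=UR$, where the columns of $U\in\R^{m\times r}$ are an orthonormal basis
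of the range of $A$. The norm $\norm{x}:=\mu(Ux)$ turns $\R^r$ into a space $E$
isometric to that range.

\begin{lemm}[{cf.\ \cite{PFLX24,FL26}}]\label{lem:param}
The solutions of {\rm(P1)--(P3)} are the matrices $H=XU^\top$ with $RX=I_r$.
They satisfy $\mu(H_{j\cdot})=\norm{x_j}$ for all $j$.
\end{lemm}

\begin{proof}
By (P1) and (P3), $AH$ is the orthogonal projector $UU^\top$. Then (P2) gives
$H=XU^\top$ with $X:=HU$, and $URX=AHU=U$ gives $RX=I_r$. The converse and the
norm identity follow by substitution.
\end{proof}

It helps to allow any right-hand side $B\in\R^{r\times r}$. For $K$ with
$\rank R_K=r$, put
\[
  z_B(K):=\min\{\norm{X}_{E,1}: RX=B,\ x_j=0\text{ for }j\notin K\},
  \qquad z_B^*:=z_B(N).
\]
The loss of $K$ is $z_{I_r}(K)/z_{I_r}^*$. Define
\[
  L(E,k):=\sup_R\ \min_{|K|\le k}\ z_{I_r}(K)/z_{I_r}^*\,,
\]
where $R$ has rank $r$ and any number of columns, and $\rank R_K=r$. Then
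$L_\mu(r,k)$ is the supremum of $L(E,k)$ over the $r$-dimensional subspaces
normed by $\mu$.

Fix the directions of the rows of an optimal $X$ and minimize over their
lengths. This is a linear program with $r^2$ equations, so $L(E,k)=1$ for
$k\ge r^2$.

\begin{lemm}\label{lem:dual}
Let $R$ have rank $r$, and let $r\le k\le n$.
\begin{enumerate}
\item If $B\ne0$, then $L(E,k)\ge\min_{|K|\le k}z_B(K)/z_B^*$. Consequently,
  $L(E,k)\ge L(E',k)/d_{\rm BM}(E,E')$ for every $r$-dimensional $E'$.
\item Let $X\ne0$ and $\lambda>0$. Suppose that for each $k$-subset $K$ there is
  $\Lambda\in\R^{r\times r}$ with
  \[
    \norm{\Lambda^\top r_i}_*\le1\quad(i\in K),\qquad
    \sum_{j\in N}\ip{x_j}{\Lambda^\top r_j}\ge\lambda\norm{X}_{E,1}.
  \]
  Then $L(E,k)\ge\lambda$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) For nonsingular $B$, replace $R$ by $B^{-1}R$. Each map $B\mapsto z_B(K)$ is
a norm, so the inequality extends by continuity to all $B\ne0$. A change of
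coordinates in $E$ only multiplies $X$ and $B$ on the right by a nonsingular
matrix, which gives the second assertion.

(2) Put $B:=RX$. Then $z_B^*\le\norm{X}_{E,1}$, and the sum in the hypothesis is
$\ip{\Lambda}{B}$, so $B\ne0$. Every $X'$ supported on $K$ with $RX'=B$ satisfies
$\ip{\Lambda}{B}=\sum_{i\in K}\ip{x_i'}{\Lambda^\top r_i}\le\norm{X'}_{E,1}$.
Smaller supports are contained in $k$-subsets, so (1) applies.
\end{proof}

The certificate of \cite{FL26} is
$\rho(K):=\max\{1,\max_{l\notin K}\beta_K(l)\}$, where
$\beta_K(l):=\min\{\norm{c}_1:R_Kc=r_l\}$. It bounds the loss for every row
norm. The next observation shows why volume alone cannot select a good
support.

\begin{prop}\label{prop:cert}
For every $E$, $R$, and $K$ with $\rank R_K=r$, the supremum of $z_B(K)/z_B^*$
over nonsingular $B$ is $\rho(K)$.
\end{prop}

\begin{proof}
The upper bound is \cite[Section~4.3]{FL26}, applied to $B^{-1}R$. For the lower
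bound, let $l\notin K$ with $r_l\ne0$. Choose $x,y$ with
$\norm{x}=\norm{y}_*=\ip{x}{y}=1$, and put $B:=r_lx^\top$. Then $z_B^*\le1$. If
$RX=B$ with $X$ supported on $K$, then $c:=Xy$ satisfies $Rc=r_l$ and
$\norm{c}_1\le\norm{X}_{E,1}$. Thus $z_B(K)\ge\beta_K(l)$. Now perturb $B$ to be
nonsingular.
\end{proof}

Passing from $R$ to $B^{-1}R$ does not change which subsets maximize the volume
$\det(R_KR_K^\top)$. When $r$ is a power of $4$ and $k<r(r/2+1)$, there is an $R$
with $\rho(K)\ge\sqrt r$ for all $k$-subsets of rank $r$
\cite[Section~4.2]{FL26}. So, for \emph{any} row norm, a global volume
maximizer can have loss arbitrarily close to $\sqrt r$ or larger. Our algorithms
avoid this by also using the row norms of a given solution.

\section{Volume local search with random rerouting}\label{sec:upper}

\begin{lemm}[{\cite[Lemmas~3.1 and~3.4]{BMV}; see also \cite{MSTX,FL26}}]
\label{lem:lev}
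Let $v_1,\ldots,v_n$ span $\R^r$, and let $r\le s\le n$. Volume local search with
tolerance $1+1/s$ and a greedy start finds, in polynomially many arithmetic
operations, an $s$-subset $S$ such that $G:=\sum_{i\in S}v_iv_i^\top$ is
nonsingular and
\[
  v_j^\top G^{-1}v_j\le\alpha:=\frac{r+1}{s-r+1}\qquad(j\notin S).
\]
\end{lemm}

Both algorithms below use the same update. Suppose that
$r_j=\sum_{i\in S}c_{ij}r_i$ for $j\notin S$. Given multipliers $\lambda_j$,
define $\hat X$ by
\begin{equation}\label{eq:reroute}
  \hat x_j:=\lambda_jx_j\quad(j\notin S),\qquad
  \hat x_i:=x_i+\sum_{j\notin S}(1-\lambda_j)c_{ij}x_j\quad(i\in S).
\end{equation}
Then $R\hat X=RX$, whatever the multipliers are. Before each update we discard
the zero rows of $X$ and the corresponding columns of $R$. Thus
$w_j:=\norm{x_j}>0$ for all $j$, and $R$ still has rank $r$ when $RX=I_r$.

\begin{theo}\label{thm:sample}
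Let $k>r$ and $RX=I_r$. A randomized algorithm, using polynomially many
arithmetic operations and norm evaluations, returns $\hat X$ with $R\hat X=I_r$,
at most $k$ nonzero rows, and
\[
  \Ex\norm{\hat X}_{E,1}\le
  \Big(1+\frac{6k}{k-r}\,T(E)\sqrt{\frac rk}\,\Big)\norm{X}_{E,1}.
\]
In particular, $L(E,k)$ is at most the factor in parentheses.
\end{theo}

\begin{proof}
We may assume that $n>k$. Put $s:=r+\lfloor(k-r)/2\rfloor$ and $t:=k-s$. Apply
Lemma~\ref{lem:lev} to the columns of $R$, and let $c_{ij}:=r_i^\top G^{-1}r_j$.
For $j\notin S$ we have $\sum_{i\in S}c_{ij}r_i=r_j$ and
$\sum_{i\in S}c_{ij}^2\le\alpha$.

Let $W:=\sum_{j\notin S}w_j$. Draw $j_1,\ldots,j_t\notin S$ independently, with
probabilities $w_j/W$. Apply \eqref{eq:reroute} with $\lambda_j:=Wm_j/(tw_j)$,
where $m_j$ is the number of times $j$ was drawn. At most $s+t=k$ rows remain,
and $\sum_{j\notin S}\norm{\hat x_j}=W$. For $i\in S$,
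\[
  \hat x_i-x_i=-\frac Wt\sum_{b=1}^t(Y_{ib}-\Ex Y_{ib}),
  \qquad Y_{ib}:=c_{ij_b}\,x_{j_b}/w_{j_b}\,.
\]
Symmetrization and the definition of $T(E)$ give
\[
  \Ex\norm{\hat x_i-x_i}\le\frac{2W}t\,\Ex\Big\|\sum_b\xi_bY_{ib}\Big\|
  \le\frac{2W\,T(E)}{\sqrt t}\big(\Ex c_{ij_1}^2\big)^{1/2}.
\]
Sum over $i\in S$ and use the Cauchy--Schwarz inequality. The expected total
increase is at most $2W\,T(E)\sqrt{s\alpha/t}$. Since $s\le k$, and both $t$ and
$s-r+1$ are at least $(k-r)/2$,
\[
  2\sqrt{s\alpha/t}\le\frac{4\sqrt{k(r+1)}}{k-r}
  \le\frac{6k}{k-r}\sqrt{\frac rk}\,.\qedhere
\]
\end{proof}

This proof charges the full norm of the error. When the norm is smooth, adding
a small centered error to a large row costs much less. Let
\[
  \omega_E(t):=\sup\Big\{\tfrac12\big(\norm{x+ty}+\norm{x-ty}\big)-1:\
  \norm{x}=\norm{y}=1\Big\}
\]
be the modulus of smoothness. It is convex and nondecreasing on $[0,\infty)$,
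and it vanishes at $0$. By \cite[Proposition~1.e.5]{LT}, there is an absolute
$C_0\ge1$ with $\omega_E(t)/t^2\le C_0\,\omega_E(u)/u^2$ for $t\ge u>0$. Hence
$\omega_E(t)\le C_0\,\omega_E(u)(1+t^2/u^2)$ for all $t\ge0$. It follows that, for
$x\ne0$ and a symmetric random vector $Z$,
\begin{equation}\label{eq:smooth}
  \Ex\norm{x+Z}-\norm{x}\le
  C_0\,\omega_E(u)\Big(\norm{x}+\frac{\Ex\norm{Z}^2}{u^2\norm{x}}\Big).
\end{equation}

\begin{theo}\label{thm:pair}
For $k\ge4r$, the factor in Theorem~\ref{thm:sample} can be replaced by
\[
  \exp\Big(C\,\omega_E\big(T(E)\sqrt{r/k}\,\big)\Big).
\]
\end{theo}

\begin{proof}
\emph{One round.} Suppose that $X$ has $n>k$ nonzero rows. Put
$h:=\lfloor n/4\rfloor$ and $u_n:=T(E)\sqrt{r/n}$. Apply Lemma~\ref{lem:lev} to the
\emph{weighted} columns $\sqrt{w_j}\,r_j$, with $s:=n-2h$. Since $s-r+1\ge n/4$, we
have $\alpha\le8r/n$. Now $G=\sum_{i\in S}w_ir_ir_i^\top$. For $j\notin S$, the
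coefficients $c_{ij}:=w_i\,r_i^\top G^{-1}r_j$ satisfy
\begin{equation}\label{eq:coef}
  \sum_{i\in S}c_{ij}r_i=r_j\,,\qquad
  \sum_{i\in S}\frac{c_{ij}^2}{w_i}=r_j^\top G^{-1}r_j\le\frac{8r}{nw_j}\,.
\end{equation}

Split the $2h$ indices outside $S$ into pairs. For each pair $(j,l)$, draw an
independent sign $\xi_{jl}$, and put $\lambda_j:=1+\xi_{jl}$ and
$\lambda_l:=1-\xi_{jl}$. The update \eqref{eq:reroute} removes at least
$h\ge n/7$ rows. It preserves the expected norm of each row outside $S$. For
$i\in S$, it gives $\hat x_i=x_i-Z_i$, where
\[
  Z_i:=\sum_{(j,l)}\xi_{jl}\,(c_{ij}x_j-c_{il}x_l),\qquad
  \Ex\norm{Z_i}^2\le2T(E)^2\sum_{j\notin S}c_{ij}^2w_j^2\,.
\]
By \eqref{eq:coef}, $\sum_{i\in S}\Ex\norm{Z_i}^2/w_i\le16u_n^2\norm{X}_{E,1}$. So
\eqref{eq:smooth}, with $u=u_n$, yields
\[
  \Ex\norm{\hat X}_{E,1}\le\big(1+17C_0\,\omega_E(u_n)\big)\norm{X}_{E,1}.
\]

\emph{All rounds.} Repeat until at most $k$ rows remain. The current cost,
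divided by the product of the factors $1+17C_0\omega_E(u_n)$ of the completed
rounds, is a supermartingale. Number the rounds $b=0,1,\ldots$ backward from the
last. Round $b$ starts with at least $(7/6)^bk$ rows, so convexity gives
$\omega_E(u_n)\le(6/7)^{b/2}\omega_E(u_k)$ in that round. The product is therefore
always at most $\exp(C\omega_E(u_k))$, and the claim follows.
\end{proof}

\begin{rema}
The proofs extend to any system $RX=B$ of $r$ equations whose unknowns lie in
a normed space, of any dimension; work in the span of the columns in use. For
example, an operator from an $r$-dimensional space into $E$ has a nuclear
representation with $O(rT(E)^2/\epsilon^2)$ terms whose cost is within a factor
$1+\epsilon$ of its nuclear norm, for $0<\epsilon\le1$. Exact representations can
require order $r^2$ terms \cite{PTJ}.
\end{rema}

\section{Lower bounds for every support}\label{sec:lower}

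\subsection{Dual solutions for Gaussian columns}

We use three facts about a standard Gaussian vector $g$ in a Euclidean space.
\begin{enumerate}
\item[(G1)] For closed origin-symmetric convex sets $\mathcal C_i$,
  $\Pr(g\in\bigcap_i\mathcal C_i)\ge\prod_i\Pr(g\in\mathcal C_i)$. This is
  Royen's Gaussian correlation inequality \cite{Royen}.
\item[(G2)] For $1$-Lipschitz $f$ and $t\ge0$, each of the events
  $f(g)\ge\Ex f(g)+t$ and $f(g)\le\Ex f(g)-t$ has probability at most
  $e^{-t^2/2}$; see \cite{Ledoux}.
\item[(G3)] For positive semidefinite $P\ne0$ and $t>0$,
  $\Pr(g^\top Pg\le\tr P-2\sqrt t\,\norm{P}_F)\le e^{-t}$
  \cite[Lemma~1]{LM}.
\end{enumerate}

Let $y_1,\ldots,y_s$ be nonzero vectors with $\sum_a\norm{y_a}_*^2=1$. With
independent standard normal variables $g_a$, put
\begin{equation}\label{eq:ell}
  \ell^2:=\Ex\Big\|\sum_ag_ay_a\Big\|_*^2\,,\qquad
  \sigma^2:=\max_{\norm{x}\le1}\sum_a\ip{x}{y_a}^2 .
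\end{equation}
Then $1/\sqrt s\le\sigma\le\ell$.

Given $k\ge\max\{s,2\}$, put $n_a:=\lceil4k\norm{y_a}_*^2\rceil$ and
$n:=\sum_an_a$, so that $4k\le n\le5k$. Partition $N$ into classes of sizes
$n_a$, and let $a(j)$ be the class of $j$. Choose $x_j$ with $\norm{x_j}=1$ and
$\ip{x_j}{y_{a(j)}}=\norm{y_{a(j)}}_*$.

\begin{prop}\label{prop:gauss}
Let $d\ge s$ and $k\sigma^2\le d/10^4$, and let $v_1,\ldots,v_n$ be independent
standard Gaussian vectors in $\R^d$. With positive probability, for every
$k$-subset $K$ there is $\Lambda\in\R^{d\times r}$ such that
\[
  \norm{\Lambda^\top v_i}_*\le1\ \text{ and }\
  \ip{x_i}{\Lambda^\top v_i}=0\quad(i\in K),\qquad
  \sum_{j\in N}\ip{x_j}{\Lambda^\top v_j}\ge\frac n{30\ell}\sqrt{\frac dk}\,.
\]
\end{prop}

\begin{proof}
\emph{A positive semidefinite form.} Put
$\tilde y_j:=y_{a(j)}/\sqrt{n_{a(j)}}$. The quantities in \eqref{eq:ell} are the
same for the family $(\tilde y_j)$ as for $(y_a)$. Moreover,
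\[
  \norm{\tilde y_j}_*\le\frac1{2\sqrt k}\,,\qquad
  \sum_j\norm{\tilde y_j}_*=\sum_a\sqrt{n_a}\,\norm{y_a}_*\ge2\sqrt k .
\]
Fix $K$, and let $J:=N\setminus K$. Let $Y_0$ have rows $\tilde y_j^\top$, $j\in J$.
Then $\tr(Y_0X_J^\top)=\sum_{j\in J}\norm{\tilde y_j}_*\ge\frac32\sqrt k$. By polar
decomposition, there is an orthogonal $O$ such that $M:=OY_0X_J^\top$ is symmetric
and positive semidefinite, and $\tr M\ge\tr(Y_0X_J^\top)$. With $Y:=OY_0$, we have
\begin{equation}\label{eq:M}
  \tr M\ge\tfrac32\sqrt k,\qquad \norm{M}_F^2\le5k\sigma^2,\qquad
  \Ex\norm{Y^\top g}_*^2\le\ell^2 .
\end{equation}
The second bound holds because each column of $Y_0X_J^\top$ has Euclidean norm at
most $\sigma$. The third follows from rotation invariance and Jensen's
inequality.

\emph{A large set of good matrices.} Condition on $(v_i)_{i\in K}$, and suppose
that $\norm{v_i}_2\le3\sqrt d$ for all $i\in K$. Let $\Pi$ be the orthogonal
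projector of $\R^{d\times J}$ onto
\[
  \{Z:\ v_i^\top ZYx_i=0\text{ for all }i\in K\},
\]
a subspace of codimension at most $k$. Consider the following $k+3$ conditions
on $Z\in\R^{d\times J}$:
\begin{gather}
  \norm{Y^\top(\Pi Z)^\top v_i}_*\le6\ell\sqrt d\qquad(i\in K),\label{eq:a}\\
  \norm{ZM}_F\le2\sqrt d\,\norm{M}_F\,,\qquad
  \norm{(\Pi Z)M}_F\le2\sqrt d\,\norm{M}_F\,,\qquad
  \norm{Z-\Pi Z}_F\le2\sqrt k .\label{eq:b}
\end{gather}
Each defines a closed symmetric convex set. Let $Z$ be standard Gaussian. Since
$Z-\Pi Z$ is centered and independent of $\Pi Z$, we have
$\Ex\phi(\Pi Z)\le\Ex\phi(Z)$ for convex $\phi$. Also, $Z^\top v_i$ is distributed
as $\norm{v_i}_2\,g$. Thus, in each condition, the mean square of the left side
is at most a quarter of the square of the right side. By Markov's inequality,
each condition has probability at least $3/4$. By (G1), they hold together with
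probability at least $(3/4)^{k+3}\ge e^{-k}$.

By (G3), applied to the direct sum of $d$ copies of $M$, the further condition
\begin{equation}\label{eq:c}
  \ip{Z}{ZM}\ge d\tr M-2\sqrt{2dk}\,\norm{M}_F
\end{equation}
fails with probability at most $e^{-2k}$. The closed set $\mathcal D_K$ defined by
\eqref{eq:a}--\eqref{eq:c} therefore has Gaussian measure at least
$e^{-k}-e^{-2k}\ge e^{-2k}$.

\emph{Every $K$ has a good matrix nearby.} Let $V_J$ have columns $v_j$, $j\in J$.
It is independent of $\mathcal D_K$. Let $f$ be the Frobenius distance to
$\mathcal D_K$. Since $f(V_J)=0$ with probability at least $e^{-2k}$, the lower
tail in (G2) gives $\Ex f(V_J)\le2\sqrt k$. The upper tail then gives
$\Pr(f(V_J)>6\sqrt k)\le e^{-8k}$.

There are at most $2^{5k}$ sets $K$. Also $n\le5k\le5ds/10^4\le d^2$, so by (G2)
the probability that some $\norm{v_j}_2$ exceeds $3\sqrt d$ is at most
$d^2e^{-2d}\le e^{-2}$. Because $2^{5k}e^{-8k}+e^{-2}<1$, with positive probability
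every $K$ has a matrix $Z\in\mathcal D_K$ with $\norm{V_J-Z}_F\le6\sqrt k$.

\emph{The dual solution.} Take such a $Z$, and put
$\Lambda:=(\Pi Z)Y/(6\ell\sqrt d)$. The conditions for $i\in K$ follow from
\eqref{eq:a} and the definition of $\Pi$. Only the indices in $J$ contribute to
the sum. Using $YX_J^\top=M=M^\top$ and then \eqref{eq:M}, \eqref{eq:b},
and \eqref{eq:c}, we get
\begin{align*}
  6\ell\sqrt d\,\sum_{j\in N}\ip{x_j}{\Lambda^\top v_j}
  &=\ip{V_J}{(\Pi Z)M}\\
  &=\ip{Z}{ZM}-\ip{ZM}{Z-\Pi Z}+\ip{V_J-Z}{(\Pi Z)M}\\
  &\ge d\tr M-(2\sqrt2+4+12)\sqrt{dk}\,\norm{M}_F\\
  &\ge\tfrac32d\sqrt k-43\,\sigma k\sqrt d\ \ge\ d\sqrt k .
\end{align*}
The last step uses $\sigma\sqrt k\le\sqrt d/100$. The claim follows from
$n\le5k$.
\end{proof}

Let $Q(E)$ be the Gaussian cotype-2 constant of the dual of $E$. This is the
supremum of $1/\ell$ over all finite families $(y_a)$ normalized as above.
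Tomczak-Jaegermann \cite{TJ} proved that, in dimension $r$, families of at most
$r$ vectors attain this supremum up to an absolute constant factor.

\begin{theo}\label{thm:lower}
For every $r$-dimensional $E$ and every $k\ge r$, we have
$L(E,k)\ge c\,Q(E)\sqrt{r/k}$.
\end{theo}

\begin{proof}
Choose $s\le r$ vectors with $1/\ell\ge c\,Q(E)$. If $k\ell^2>r/10^4$, then
$L(E,k)\ge1>\sqrt{r/k}/(100\ell)$. Otherwise $k\sigma^2\le r/10^4$, and
Proposition~\ref{prop:gauss} applies with $d=r$. The matrix $R$ with columns
$v_j$ has rank $r$ almost surely, and $\norm{X}_{E,1}=n$. So
Lemma~\ref{lem:dual}(2) gives $L(E,k)\ge\sqrt{r/k}/(30\ell)$.
\end{proof}

\subsection{Loss close to one}

The equations $\ip{x_i}{\Lambda^\top v_i}=0$ let us go further, and bound the loss
from below even when it is close to $1$.

\begin{prop}\label{prop:lp}
Let $1<p\le2$ and $q:=p/(p-1)$. For $r\le k\le r^2/10^5$,
\[
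  L(\ell_p^r,k)^p\ge1+\frac{r}{(90\sqrt q)^p\,k^{p/2}}\,.
\]
\end{prop}

\begin{proof}
Put $s:=\lfloor r/2\rfloor\ge r/3$, $d:=r-s$, and $y_a:=e_a/\sqrt s$ for $a\le s$.
Then $x_j=e_{a(j)}$ and $\sigma^2=1/s$, so $k\sigma^2\le d/10^4$. Since
$(\Ex|g_1|^q)^{1/q}\le\sqrt q$, we have $\ell\le\sqrt q\,s^{1/2-1/p}$. Hence
\[
  u:=\frac1{30\ell}\sqrt{\frac dk}\ \ge\ \frac{r^{1/p}}{90\sqrt{qk}}\,.
\]
Take $v_j$ as in Proposition~\ref{prop:gauss}, and let $R$ have columns
$r_j:=(e_{a(j)},v_j)\in\R^s\times\R^d$. It has rank $r$ almost surely.

Given $K$, the corresponding $\Lambda$, and $\theta\ge0$, define $\Lambda_\theta$ by
$\Lambda_\theta^\top r_j=e_{a(j)}+\theta\Lambda^\top v_j$; that is, stack
$[\,I_s\ \ 0\,]$ on top of $\theta\Lambda$. For $i\in K$, coordinate $a(i)$ of
$\Lambda^\top v_i$ vanishes. Therefore
\[
  \norm{\Lambda_\theta^\top r_i}_q\le(1+\theta^q)^{1/q}\quad(i\in K),\qquad
  \sum_j\ip{x_j}{\Lambda_\theta^\top r_j}\ge n(1+\theta u).
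\]
After scaling, Lemma~\ref{lem:dual}(2) gives
$L(\ell_p^r,k)\ge(1+\theta u)/(1+\theta^q)^{1/q}$. For $\theta=u^{p-1}$, the right
side is $(1+u^p)^{1/p}$.
\end{proof}

\subsection{Explicit instances for the 1-norm}

Testing with unit vectors gives $Q(\ell_1^r)\ge c\sqrt{r/\log r}$. So
Theorem~\ref{thm:lower} yields
\begin{equation}\label{eq:onelog}
  L(\ell_1^r,k)\ge\frac{c\,r}{\sqrt{k\log r}}\qquad(k\ge r).
\end{equation}
An algebraic construction removes the logarithm.

\begin{prop}\label{prop:one}
For $\delta\in(0,1)$ and $r\le k\le r^{2-\delta}$, we have
$L(\ell_1^r,k)\ge\delta r/(56\sqrt k)$.
\end{prop}

\begin{proof}
We may assume that $r/\sqrt k\ge4$. By Bertrand's postulate, there is a prime
$q$ with $r/(4\sqrt k)\le q\le r/(2\sqrt k)$. Put
$D:=\lceil6/\delta\rceil\le7/\delta$. Since $q^3\ge4q\ge r^{\delta/2}$, we have
$q^D\ge r$. Choose distinct polynomials $P_1,\ldots,P_r$ of degree less than $D$
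over $\mathbb F_q$. Any two agree at fewer than $D$ points.

Put $b:=\lfloor r/q^2\rfloor\ge2k/r$, and identify $bq^2$ of the $r$ coordinates
with $\{1,\ldots,b\}\times\mathbb F_q^2$. For $t\le b$ and $a\le r$, let the column
$r_{t,a}$ be the indicator of $\{t\}\times\operatorname{graph}(P_a)$, and let
$x_{t,a}:=e_a$. To ensure rank $r$, append the $r$ unit vectors as further
columns of $R$, with zero rows in $X$. Then $\norm{X}_{E,1}=br\ge2k$.

Given a $k$-subset $K$, let column $a$ of $\Lambda$ be
\[
  \lambda_a:=\frac1D\sum_{t:\ (t,a)\notin K}r_{t,a}\,.
\]
For $(t,a')\in K$, the product $\ip{\lambda_a}{r_{t,a'}}$ is $0$ if $a=a'$ and lies
in $[0,1]$ otherwise. The entries of $\lambda_a$ also lie in $[0,1]$. So
$\norm{\Lambda^\top r_i}_\infty\le1$ for every $i\in K$. Finally,
\[
  \sum_{t,a}\ip{\lambda_a}{r_{t,a}}\ge\frac qD(br-k)\ge\frac q{2D}\norm{X}_{E,1}.
\]
Apply Lemma~\ref{lem:dual}(2), noting that $q/(2D)\ge\delta r/(56\sqrt k)$.
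\end{proof}

For $k=O(r)$ the lower bound has order $\sqrt r$, and the matrices have $m=r$. In
this range, the factor of \cite{FL26} thus has the best possible order for the
$1$-norm among all methods of choosing the rows.

\section{The loss for every row norm}\label{sec:main}

It remains to compare $Q(E)$ with $T(E)$. The Gaussian \emph{K-convexity
constant} $\mathcal K(E)$ is the supremum, over the number of Gaussian
variables, of the norm of the projection
$\phi\mapsto\sum_ag_a\Ex[g_a\phi]$ on $L_2(E)$. It is the same for $E$ and its
dual. We use the following facts; see \cite{Pisier82} and
\cite[Chapter~2]{Pisier89}.
\begin{enumerate}
\item[(K1)] $\mathcal K(E)\le C\log r$ for every $E$ of dimension $r\ge2$.
\item[(K2)] For each $\mu$, either $\mathcal K(E)$ is bounded over its
  finite-dimensional subspaces, or for every $r$ it has a subspace $E$ with
  $d_{\rm BM}(E,\ell_1^r)\le2$. In the first case $\mu$ is called \emph{K-convex}.
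\item[(K3)] $T(E)\le\sqrt{\pi/2}\;\mathcal K(E)\,Q(E)$.
\end{enumerate}
The first two are theorems of Pisier. For (K3), norm the function
$\sum_ag_ax_a\in L_2(E)$ by a unit vector $\phi\in L_2(E^*)$, and put
$y_a:=\Ex[g_a\phi]$. The norm of the function is then
$\sum_a\ip{x_a}{y_a}\le\mathcal K(E)Q(E)(\sum_a\norm{x_a}^2)^{1/2}$. Replacing
Gaussian variables by signs costs at most the factor $\sqrt{\pi/2}$.

\begin{theo}\label{thm:main}
\leavevmode
\begin{enumerate}
\item For every $r$-dimensional $E$ and every $k\ge2r$,
  \[
    \max\Big\{1,\ \frac{c}{\log r}\,T(E)\sqrt{\frac rk}\,\Big\}
    \le L(E,k)\le1+12\,T(E)\sqrt{\frac rk}\,.
  \]
\item For every row norm $\mu$ and every $\delta\in(0,1)$, there is
  $c_{\mu,\delta}>0$ such that, whenever $(1+\delta)r\le k\le r^{2-\delta}$,
  \[
    c_{\mu,\delta}\Big(1+T_\mu(r)\sqrt{\frac rk}\,\Big)\le L_\mu(r,k)
    \le1+\frac{12}\delta\,T_\mu(r)\sqrt{\frac rk}\,.
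  \]
  The upper bound does not need $k\le r^{2-\delta}$. If $\mu$ is K-convex, the
  lower bound holds for all $k\ge r$, with a constant depending only on $\mu$.
\end{enumerate}
\end{theo}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:sample}. By
Theorem~\ref{thm:lower} and (K3),
\[
  L(E,k)\ge\frac{c}{\mathcal K(E)}\,T(E)\sqrt{\frac rk}\qquad(k\ge r).
\]
With (K1) and $L(E,k)\ge1$, this proves (1). Taking the supremum over subspaces
proves (2) when $\mu$ is K-convex.

If $\mu$ is not K-convex, then (K2), Lemma~\ref{lem:dual}(1), and
Proposition~\ref{prop:one} give
\[
  L_\mu(r,k)\ge\tfrac12L(\ell_1^r,k)\ge\frac{\delta r}{112\sqrt k}
  \ge\frac{\delta}{112}\,T_\mu(r)\sqrt{\frac rk}\,.
\]
The last step uses $T(E)\le d_{\rm BM}(E,\ell_2^r)\le\sqrt r$, from John's theorem.
\end{proof}

\begin{coro}\label{cor:type}
The following properties of a row norm $\mu$ are equivalent.
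\begin{enumerate}
\item $\mu$ has type 2.
\item $L_\mu(r,k)\le1+C_\mu\sqrt{r/k}$ for all $r$ and all $k\ge2r$.
\item $\sup_rL_\mu(r,\lceil\kappa r\rceil)<\infty$ for every $\kappa>1$.
\item $\sup_rL_\mu(r,\lceil\kappa r\rceil)<\infty$ for some $\kappa>1$.
\end{enumerate}
\end{coro}

\begin{proof}
By Theorem~\ref{thm:sample}, (1) implies (2) and (3), and each of these implies
(4). In (4) we may take $\kappa\ge2$. Theorem~\ref{thm:main}(2) with $\delta=1/2$
then bounds $T_\mu(r)$ uniformly for all large $r$.
\end{proof}

Let $k_\mu(r,\epsilon)$ be the least $k\ge r$ with $L_\mu(r,k)\le1+\epsilon$.

\begin{coro}\label{cor:rows}
If $\mu$ is K-convex, then $k_\mu(r,1)=\Theta_\mu(r\,T_\mu(r)^2)$. Otherwise, and in
particular for the $1$-norm, $c\,r^2/\log r\le k_\mu(r,1)\le r^2$.
\end{coro}

\begin{proof}
The first assertion is Theorem~\ref{thm:main}(2). The second follows from (K2),
Lemma~\ref{lem:dual}(1), \eqref{eq:onelog}, and the absence of loss at $k=r^2$.
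\end{proof}

\begin{coro}\label{cor:lp}
Let $1<p<\infty$ and $\bar p:=\min\{p,2\}$. For all $r\ge2$ and $0<\epsilon\le1$,
\[
  k_{\ell_p}(r,\epsilon)=\Theta_p\Big(\min\big\{r^2,\ (r/\epsilon)^{2/\bar p}\big\}\Big).
\]
\end{coro}

\begin{proof}
\emph{Upper bound.} Let $E$ be an $r$-dimensional subspace of $\ell_p$. For
$p\le2$, Lewis's theorem \cite{Lewis} gives
$T(E)\le d_{\rm BM}(E,\ell_2^r)\le r^{1/p-1/2}$, and Clarkson's inequality gives
$\omega_E(t)\le t^p/p$. For $p\ge2$, we have $T(E)\le\sqrt{p-1}$ and
$\omega_E(t)\le(p-1)t^2/2$ \cite{BCL}. In both cases Theorem~\ref{thm:pair} yields
\[
  L(E,k)\le\exp\big(C_p\,r/k^{\bar p/2}\big)\qquad(k\ge4r).
\]
So $O_p((r/\epsilon)^{2/\bar p})$ rows suffice, and $r^2$ rows always suffice.

\emph{Lower bound.} For $p\le2$, the space $\ell_p$ contains $\ell_p^r$. For $p>2$,
it contains subspaces arbitrarily close to $\ell_2^r$, by Dvoretzky's theorem.
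Hence $L_{\ell_p}(r,k)\ge L(\ell_{\bar p}^r,k)$. Suppose that $k\le r^2/10^5$ and
$L_{\ell_p}(r,k)\le1+\epsilon$. Proposition~\ref{prop:lp} gives
$c_p\,r/k^{\bar p/2}\le(1+\epsilon)^{\bar p}-1\le3\epsilon$, as required.
\end{proof}

\begin{rema}
The factor $\log r$ in Theorem~\ref{thm:main}(1) cannot be replaced by a
constant. The space $E=\ell_\infty^r$ has $T(E)\ge c\sqrt{\log r}$, yet $O(r)$ rows
give bounded loss. Indeed, if $RX=I_r$ and $w_j:=\norm{x_j}_\infty$, then the
zonotope $\sum_jw_j[-r_j,r_j]$ contains all the unit vectors $e_a$. Reis and
Rothvoss \cite{RR} proved that a sum of absolute values of linear forms in $d$
variables is approximated within a factor $1\pm\frac12$ by $O(d)$ reweighted
terms. Apply this to the forms $w_j(r_j^\top,1)$. We obtain weights $w'\ge0$ with
$O(r)$ nonzeros and $\sum_jw_j'\le\frac32\sum_jw_j$, whose zonotope contains
half of the original one. The loss is therefore at most $3$.
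\end{rema}

\section{Concluding remarks}\label{sec:concl}

The cost of row sparsity depends on the row norm through its type-2 constants.
Norms of type 2 need only $O(r)$ rows, while the $1$-norm needs nearly $r^2$. A
volume local maximizer may be a poor support by itself, but together with a
weighted sample it attains the optimal order. Our results concern the worst
case, and we have not tested the algorithms numerically. Two ranges of $k$
remain unresolved.

The first is $k=r+o(r)$. There Theorem~\ref{thm:sample} gives a loss of order
$T(E)\,r/(k-r)$, whereas \cite{NST} gives $\sqrt{k/(k-r+1)}$ in the Euclidean case.
We do not know whether $C\,T(E)\sqrt{k/(k-r+1)}$ is an upper bound for every $E$.

The second is $k=r^{2-o(1)}$ for norms that are not K-convex, where
Corollary~\ref{cor:rows} leaves a logarithmic gap. Lowering the upper bound
meets a known difficulty, which also arises for matching covers \cite{GKK}.
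Let a graph with $r$ vertices and $e$ edges be partitioned into $r$ induced
matchings. Take its edge incidence vectors and the unit vectors as columns.
Give the edges of matching $a$ the row $e_a$, and the unit vectors the row $0$.
For a $k$-subset $K$, let column $a$ of $\Lambda$ indicate the vertices covered by
the edges of matching $a$ outside $K$. Lemma~\ref{lem:dual}(2) then gives
$L(\ell_1^r,k)\ge2(1-k/e)$. So a proof that $o(r^2)$ rows always give $1$-norm loss
below $3/2$ would imply the Ruzsa--Szemer\'edi theorem \cite{RS} that $e=o(r^2)$.

\end{document}
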